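# On the Best Almost Sure Gaussian Approximation of Linear Adaptive Algorithms Whose Data Follow Fractional Brownian Motion

Claude

*Autonomous unpublished manuscript*

Consider the algorithm

$$h_{k+1}=h_k+\frac1k(b_k-A_kh_k)\qquad\text{for}\quad k=1,2,3,\ldots$$

with symmetric positive semi-definite $A_k$ and limit $h_*$. Suppose the centered partial sums of $A_k$ and of $b_k-A_kh_*$ are almost surely approximated by linear images of one vector fractional Brownian motion with index $H>\frac12$, the first image being nonzero and the second nonsingular. We show that the best error exponent for approximating $n(h_{n+1}-h_*)$, over all Gaussian processes and all couplings, is

$$2H^2-1\qquad\text{or}\qquad 4H^2-H-2$$

according as a certain cross-covariance is nonzero or zero, provided this number exceeds the exponents of the data error and of the transient. Our upper and lower bounds differ by a factor $(\log n)^{3/2}$. When the data error and the transient have exponents below $\frac12$, it follows that Kouritzin's invariance principle with error $n^{1/2-\delta}$ extends to such data, after a change of coupling, if and only if $H<\sqrt3/2$, respectively $H<(1+\sqrt{41})/8$.

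**KEY WORDS:** Almost sure invariance principles; stochastic approximation; fractional Brownian motion; lower bounds; coupling.

## 1. INTRODUCTION

The linear case of the procedure of Robbins and Monro [14] is the recursion

$$h_{k+1}=h_k+\frac1k(b_k-A_kh_k)\qquad\text{for}\quad k=1,2,3,\ldots\tag{1.1}$$

In adaptive filtering the matrices $A_k$ fluctuate forever, so the noise is multiplicative as well as additive. Almost sure invariance principles that allow for this were obtained by Walk [17], Heunis [7], Kouritzin [9], and Berger [2]. Zhang [19, Thm. 3.1] gives a later one for nonlinear algorithms with martingale noise.

Kouritzin [9] put the problem in a general form. If the centered partial sums of the data stay within $O(n^{1/2-\gamma})$ of a Gaussian process, for which Gaussian processes does the algorithm inherit an invariance principle? He proved that a class of Gauss–Markov semimartingales has this property. When the eigenvalues of the mean matrix exceed $\frac12$, the scaled error $n(h_{n+1}-h_*)$ is then within $O(n^{1/2-\delta})$ of a linear functional of the given process.

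This note determines how far that conclusion extends along the scale of fractional Brownian motions with $H>\frac12$, which lie outside his class. Stochastic approximation with long memory has been studied by Anantharam and Borkar [1], Kouritzin and Sadeghi [10], and Chandak *et al.* [3]. Their results concern the size of $h_n-h_*$. Haque *et al.* [6] give a lower bound on the Wasserstein distance of a single iterate from normality. We know of no earlier sharp rate for the pathwise Gaussian approximation of Eq. (1.1) under long memory.

The answer depends on the coupling. If one keeps the process supplied with the data, the multiplicative noise leaves an error with exponent $2H-1$, which is the exponent of the second-order terms in Taqqu [15]. This suggests that Kouritzin's conclusion ends at $H=\frac34$, and for some singular noise it does. For nonsingular noise, a different coupling removes most of this error. The part that cannot be removed is a small random modulation of the local variance. It typically has exponent $2H^2-1$, and it moves the threshold to $\sqrt3/2$. Our lower bound holds for every data sequence satisfying the hypotheses, and against Gaussian processes of arbitrary mean and covariance.

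Several ingredients are classical. The lower bound detects the modulation by a filtered quadratic variation, a tool familiar from Istas and Lang [8]. The upper bound shifts the Wiener process underlying the fractional Brownian motion, as in Hairer [5], and then applies a theorem of Goldstein [4]. Both rest on an estimate of the type due to Young [18].

Section 2 sets out the conditions and shows that stationary data can satisfy them. Section 3 states the results and proves the lower bounds. Section 4 constructs the coupling. Section 5, which does not depend on the results of Sections 3 and 4, supplies the estimates they use. Section 6 gives two more examples.

## 2. NOTATION, CONDITIONS, AND EXAMPLE

In Eq. (1.1), the $A_k$ are random symmetric positive semi-definite $d\times d$ matrices, the $b_k$ are random vectors, and $h_1$ is a constant. We use the following conventions.

- $|\cdot|$ is the Euclidean or operator norm, and $L_t\triangleq\log(t+3)$.
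- $x_n\ll y_n$ means that $|x_n|/y_n$ is almost surely bounded, and $x_n\lesssim y_n$ means that $x_n\ll n^\epsilon y_n$ for every $\epsilon>0$. Both are uniform in any other indices that range over $[0,n]$.
- A *Gaussian sequence* is a jointly Gaussian sequence of vectors with any mean and covariance.
- For real $s$, define $c_j(s)$ by $(1-\zeta)^{-s}=\sum_{j\ge0}c_j(s)\zeta^j$, with $c_j(s)=0$ for $j<0$. Put $(J^sx)_n\triangleq\sum_{k=1}^nc_{n-k}(s)x_k$.

Thus $J^1$ forms partial sums and $J^sJ^{s'}=J^{s+s'}$. We fix $\frac12<H<1$ and put $\alpha\triangleq H-\frac12$. For $j\ge0$, the definition and Stirling's formula give

$$\begin{gathered}c_j(s)-c_{j-1}(s)=c_j(s-1),\qquad |c_j(s)|\ll(j+1)^{s-1}\\ c_j(1+\alpha)=\frac{j^\alpha}{\Gamma(1+\alpha)}+O((j+1)^{\alpha-1})\end{gathered}\tag{2.1}$$

Let $W$ be a two-sided standard Brownian motion in $\Re^e$, and let $\mathscr F_k\triangleq\sigma(W_s,s\le k)$. Following Mandelbrot and Van Ness [12], put

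$$\begin{gathered}W^H_t\triangleq R_t+\frac1{\Gamma(1+\alpha)}\int_0^t(t-s)^\alpha\,dW_s\\ R_t\triangleq\frac1{\Gamma(1+\alpha)}\int_{-\infty}^0[(t-s)^\alpha-(-s)^\alpha]\,dW_s\end{gathered}\tag{2.2}$$

Up to a constant factor, every standard $\Re^e$-valued fractional Brownian motion of index $H$ has this form on an extension of its probability space.

Given a $d\times e$ matrix $B$ and symmetric $d\times d$ matrices $C_1,\ldots,C_e$, define

$$X^z_t\triangleq BW^H_t,\qquad X^A_t\triangleq\sum_{i=1}^eC_i\,(W^H_t)^{(i)}$$

Let $C(x)$ be the $d\times e$ matrix with columns $C_1x,\ldots,C_ex$, so that $X^A_tx=C(x)W^H_t$. Our conditions are as follows.

**(C1).** There are a vector $h_*$, a symmetric matrix $A_*$, and a number $0\le a<H$ such that, with $z_k\triangleq b_k-A_kh_*$,

$$\Big|\sum_{k\le n}z_k-X^z_n\Big|+\Big|\sum_{k\le n}(A_k-A_*)-X^A_n\Big|\ll n^a$$

**(C2).** The least eigenvalue $\lambda_{\min}$ of $A_*$ exceeds $1-H$.

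**(C3).** $BB^T$ is nonsingular and some $C_i$ is nonzero.

No stationarity, mixing, or adaptedness of the data is required. We write

$$V_n\triangleq n(h_{n+1}-h_*),\qquad \rho\triangleq a\vee(1-\lambda_{\min})<H$$

Kouritzin's assumptions on the data error and on $A_*$ correspond to $\rho<\frac12$.

The matrix $\Sigma(x)\triangleq(B-C(x))(B-C(x))^T$ is proportional to the covariance of the limiting noise when the iterate is frozen at $h_*+x$. Let $r$ be the order of $\Sigma(x)-\Sigma(0)$ at the origin. That is, $r=1$ if $BC(x)^T+C(x)B^T\ne0$ for some $x$, and $r=2$ otherwise. The critical exponent is

$$\theta\triangleq H-r(1-H)(2H+1)=\begin{cases}2H^2-1&\text{if } r=1\\ 4H^2-H-2&\text{if } r=2\end{cases}\tag{2.3}$$

For a locally bounded measurable $x:[0,\infty)\to\Re^d$, let $\mathscr Y(x)$ be the solution of

$$Y_t=x_t+\int_0^t\frac{I-A_*}{s+1}Y_s\,ds\tag{2.4}$$

This is the linear functional used in [9]. Variation of constants gives

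$$\mathscr Y(x)_t=x_t+\int_0^t\frac{I-A_*}{t+1}\Big(\frac{s+1}{t+1}\Big)^{A_*-2I}x_s\,ds\tag{2.5}$$

**Example 1.** For any $B$, $C_i$, $h_*$, and positive definite $A_*$, there are strictly stationary data satisfying (C1) for every $a>0$. We use the storage process of Norros [13].

Choose finitely many positive semi-definite matrices $F_j$ that span the symmetric matrices and sum to $A_*$. (Take small multiples of a positive semi-definite spanning family and adjoin the remainder.) Extend $W^H$ to negative times with stationary increments, and write $X^A_t=\sum_jx^j_tF_j$ with each $x^j_t$ linear in $W^H_t$. Put

$$y^j_k\triangleq\sup_{i\in\mathbb Z,\ i\le k}(i+x^j_i),\qquad A_k\triangleq\sum_j(y^j_k-y^j_{k-1})F_j,\qquad b_k\triangleq A_kh_*+X^z_k-X^z_{k-1}$$

These data are stationary and $A_k$ is positive semi-definite. The nonnegative stationary sequence $y^j_k-k-x^j_k$ exceeds $t>0$ with probability at most $\sum_{l\ge1}\exp(-c(t+l)^2l^{-2H})$, for some $c>0$. Hence it has all moments and is $\lesssim1$ by Borel–Cantelli. Condition (C1) follows by telescoping.

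## 3. THE BEST GAUSSIAN APPROXIMATION OF $\{V_n,\ n=1,2,3,\ldots\}$

**Theorem 1.** Assume (C1)–(C3).

(i) If $\theta>\rho$, then every Gaussian sequence $\{G_n\}$, on any extension of the probability space, satisfies

$$\limsup_{n\to\infty}n^{-\theta}|V_n-G_n|>0\qquad\text{a.s.}$$

(ii) On some extension there is a process $\tilde X$ with the law of $X^z$ such that

$$|V_n-\mathscr Y(\tilde X)_n|\ll n^\theta L_n^{3/2}\quad\text{if }\theta>\rho,\qquad |V_n-\mathscr Y(\tilde X)_n|\lesssim n^\rho\quad\text{if }\theta\le\rho$$

The next theorem describes the original coupling. Note that $\theta<2H-1$.

**Theorem 2.** Under (C1) and (C2),

$$|V_n-\mathscr Y(X^z)_n|\lesssim n^{\rho\vee(2H-1)}$$

If also (C3) holds and $2H-1>\rho$, then $\limsup_n n^{-\nu}|V_n-\mathscr Y(X^z)_n|=\infty$ a.s. for every $\nu<2H-1$.

Solving the inequalities $\theta<\frac12$ and $2H-1<\frac12$ gives the following consequence.

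**Corollary 1.** Assume (C1)–(C3) and $\rho<\frac12$. There exist $\delta>0$ and a Gaussian sequence $\{G_n\}$ on some extension with $|V_n-G_n|\ll n^{1/2-\delta}$ if and only if

$$H<\frac{\sqrt3}2\approx0.866\quad(r=1),\qquad\quad H<\frac{1+\sqrt{41}}8\approx0.925\quad(r=2)$$

At and above these values, even the error $o(n^{1/2})$ is impossible. One can take $G=\mathscr Y(X^z)$ if and only if $H<\frac34$.

**Remark 1.** Any joint law for $\{V_n\}$ and a Gaussian sequence can be realized on an extension by means of a regular conditional distribution. Thus Theorem 1 (i) also covers redefinitions of the algorithm on another probability space.

**Remark 2.** The following heuristic explains Eq. (2.3). Near time $n$ the iterate is about $n^{H-1}$ away from $h_*$, so the noise amplitude is perturbed by about $n^{-\kappa}$, where $\kappa=r(1-H)$. Detecting this takes $n^{2\kappa}$ increments, and hence a mesh $\ell=n^{1-2\kappa}$. On that mesh the perturbation moves the path by $n^{-\kappa}\ell^H=n^\theta$. We do not determine the exact logarithmic factor, and we claim no optimality when $\theta\le\rho$.

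### 3.1. Proof of Theorems 1 and 2

We first replace the data by Gaussian data. Put

$$\xi_k\triangleq W_k-W_{k-1},\qquad g\triangleq J^{-1}R+J^\alpha\xi,\qquad S\triangleq J^1g=R+J^{1+\alpha}\xi$$

with $S_0=0$. Define $u_1\triangleq0$ and

$$u_{k+1}=u_k+\frac1k\big[(B-C(u_k))g_k-A_*u_k\big]\tag{3.1}$$

Then $u_k$ is $\mathscr F_{k-1}$-measurable, a property we call *predictable*. Set

$$U_n\triangleq nu_{n+1},\qquad N_n\triangleq\sum_{k\le n}(B-C(u_k))g_k$$

Multiplying Eq. (3.1) by $k$ and summing gives

$$N_n=U_n-(I-A_*)\sum_{k=1}^{n-1}\frac{U_k}k\tag{3.2}$$

The following facts are proved in Section 5.

**Proposition 1.** Assume (C1) and (C2).

(a) $|S_n-W^H_n|\ll L_n^{1/2}$, $\ |V_n-U_n|\lesssim n^\rho$, and $|N_n-BS_n|\lesssim n^{2H-1}$.

(b) The $\mathscr F_0$-measurable sequence $\psi\triangleq J^{-1-\alpha}R$ satisfies $E|\psi_n|^2\ll n^{-1}$. There is a predictable sequence $\beta$ with $|\beta_n|\lesssim n^{H-3/2}$ such that

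$$(J^{-\alpha}g)_n=\xi_n+\psi_n,\qquad \big(J^{-\alpha}(C(u)g)\big)_n=C(u_n)\xi_n+\beta_n$$

(c) Let $X$ be a continuous process on an extension, with the law of $X^z$. Let $\nu>0\vee(1-\lambda_{\min})$ and $\mu\ge0$. For almost every $\omega$,

$$N_n-X_n=O(n^\nu L_n^\mu)\quad\Longleftrightarrow\quad U_n-\mathscr Y(X)_n=O(n^\nu L_n^\mu)$$

(d) $|u_n|\ll n^{H-1}L_n^\epsilon$ for every $\epsilon>0$. The vectors $n^{1-H}u_{n+1}$ converge in law to a centered Gaussian vector $\Upsilon$, and $p^T\Upsilon$ has positive variance whenever $B^Tp\ne0$. If $k_n=o(n)$, then

$$\max_{n<k\le n+k_n}|u_k-u_{n+1}|=o_P(n^{H-1})$$

The lower bounds all come from one statement about scalar sums. Given $p\in\Re^d$ and $q\in\Re^e$, define a matrix $K$ by $Kx\triangleq C(x)^Tp$, and put

$$Q_n\triangleq\sum_{k\le n}(q-Ku_k)^Tg_k$$

Thus $Q=p^TN$ when $q=B^Tp$, and $Q=p^T(N-BS)$ when $q=0$.

**Proposition 2.** Assume (C1) and (C2). Let $\nu>0$, and suppose that one of the following holds.

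1. $q^TK\Upsilon$ is not a.s. zero, and $\nu=2H^2-1$.
2. $q\ne0$, $q^TK=0$, $K\Upsilon$ is not a.s. zero, and $\nu=4H^2-H-2$.
3. $q=0$, $K\Upsilon$ is not a.s. zero, and $\nu<2H-1$.

Then $P(Q_n-G_n=o(n^\nu))=0$ for every real Gaussian sequence $\{G_n\}$ on any extension.

*Proof of Theorem 1.* (i) Suppose $V_n-G_n=o(n^\theta)$ with positive probability. By Proposition 1 (a), the same holds for $U_n-G_n$. Applying the linear map in Eq. (3.2) to $G$ gives a Gaussian sequence $G'$. Since $\theta>0$, we have $N_n-G'_n=o(n^\theta)$ with positive probability.

By (C3), $\Upsilon$ has nonsingular covariance. Take $q=B^Tp$, so that

$$2q^TKx=p^T[BC(x)^T+C(x)B^T]p$$

If $r=1$, some $p$ gives $q^TK\ne0$, which is Case 1. If $r=2$, choose $p$ with $K\ne0$. Then $q\ne0$ and $q^TK=0$, which is Case 2. In either case the sequence $p^TG'$ contradicts Proposition 2.

(ii) Proposition 3 in Section 4 provides $\tilde X$ with $|N_n-\tilde X_n|\ll n^{\theta\vee0}L_n^{3/2}$. Apply Proposition 1 (a) and (c), with $\nu=\theta$ if $\theta>\rho$ and with arbitrary $\nu>\rho$ otherwise. □

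*Proof of Theorem 2.* The upper bound follows from Proposition 1 (a) and (c). For the lower bound we may assume $\rho<\nu<2H-1$. If $V_n-\mathscr Y(X^z)_n=O(n^\nu)$ with positive probability, then the same two statements give $N_n-BS_n=O(n^\nu)$ with positive probability. Choose $p$ with $K\ne0$. We obtain a contradiction to Case 3 of Proposition 2, with $G=0$ and any exponent in $(\nu,2H-1)$. □

### 3.2. The Lower Bound Required for Theorems 1 and 2

*Proof of Proposition 2.* We extract from $Q$ a long standard Gaussian vector multiplied by a random scalar. We then show that its norm fluctuates too much for it to be close to a Gaussian vector.

*Step 1: the random amplitude.* Let $\sigma(x)\triangleq|q-Kx|$. Let $\eta_k$ be the inner product of $\xi_k$ with the predictable unit vector $(q-Ku_k)/\sigma(u_k)$, or with a fixed unit vector if $\sigma(u_k)=0$. Then $\eta_k$ is standard normal, $\mathscr F_k$-measurable, and independent of $\mathscr F_{k-1}$. By Proposition 1 (b),

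$$(J^{-1-\alpha}Q)_k=\sigma(u_k)\eta_k+\chi_k,\qquad \chi_k\triangleq q^T\psi_k-p^T\beta_k\tag{3.3}$$

Put $\kappa=1-H$ in Cases 1 and 3, and $\kappa=2(1-H)$ in Case 2. The functions $n^\kappa(\sigma(n^{H-1}x)-|q|)$ converge locally uniformly to

$$\phi(x)=-\frac{q^TKx}{|q|},\qquad \phi(x)=\frac{|Kx|^2}{2|q|},\qquad \phi(x)=|Kx|$$

in the three respective cases. In each case the law of $\phi(\Upsilon)$ has no atoms. Writing $\sigma_n\triangleq\sigma(u_{n+1})$, we obtain from Proposition 1 (d), for any $k_n=o(n)$,

$$n^\kappa(\sigma_n-|q|)\Rightarrow\phi(\Upsilon),\qquad \max_{n<k\le n+k_n}|\sigma(u_k)-\sigma_n|=o_P(n^{-\kappa})\tag{3.4}$$

*Step 2: the scales.* Suppose the conclusion fails. Since $\nu>0$, Egorov's theorem gives an event $\Omega_1$ with $P(\Omega_1)>0$ and constants $\delta_n\to0$ such that, for all large $n$,

$$\max_{k\le2n}|Q_k-G_k|\le\delta_nn^\nu\qquad\text{on }\Omega_1\tag{3.5}$$

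In Cases 1 and 2 we have $\nu=H-\kappa(2H+1)>0$, so $\kappa<\frac12$. Choose $M_n\to\infty$ with $M_n\le L_n$ and $M_n^{2H}\delta_n\to0$, and put

$$m=\lceil M_nn^{2\kappa}\rceil,\qquad \ell=\lceil M_n^{-2}n^{1-2\kappa}\rceil$$

In Case 3, define $\epsilon_0\in(0,\frac12)$ by $\nu=2H-1-2H\epsilon_0$, and put $m=\lceil n^{\epsilon_0}\rceil$ and $\ell=\lceil n^{1-2\epsilon_0}\rceil$.

Let $\Lambda_n\triangleq m^{1/2}n^{-\kappa}$. In Cases 1 and 2, $\Lambda_n\to\infty$. In Case 3, $\Lambda_n\ge n^{H-1+\epsilon_0/2}$. In all cases,

$$m\ell=o(n),\qquad m^{1/2}\ell^{-H}\delta_nn^\nu=o(\Lambda_n),\qquad \sigma_n=o_P(\Lambda_n)\tag{3.6}$$

*Step 3: the filter.* Define $\varphi_j\ge0$ by

$$\sum_j\varphi_j\zeta^j=\varphi_0(1+\zeta+\cdots+\zeta^{\ell-1})^2,\qquad\sum_j\varphi_j^2=1$$

Then $\varphi_0\ll\ell^{-3/2}$. For a real sequence $x$, let $\Phi x\in\Re^m$ have the components $\sum_j\varphi_jx_{n+2i\ell-j}$, $i=1,\ldots,m$. Different components involve disjoint sets of indices. These lie in $(n,n+2m\ell]$, which is contained in $(n,2n]$ for large $n$.

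Each component of $\Phi J^{-1-\alpha}x$ is a value of the convolution of $x$ with the coefficients of

$$\varphi_0(1-\zeta^\ell)^2(1-\zeta)^{-(1-\alpha)}$$

The numbers $c_j(1-\alpha)$, $j\ge0$, decrease to zero. By telescoping, the coefficients of $(1-\zeta^\ell)(1-\zeta)^{-(1-\alpha)}$ have absolute sum $2\sum_{j<\ell}c_j(1-\alpha)\ll\ell^{1-\alpha}$. The full filter therefore has absolute sum $\ll\ell^{-3/2}\ell^{1-\alpha}=\ell^{-H}$. By Eqs. (3.5) and (3.6), the Gaussian vector $\mathbf G_n\triangleq\Phi J^{-1-\alpha}G$ satisfies

$$|\mathbf G_n-\Phi J^{-1-\alpha}Q|=o(\Lambda_n)\qquad\text{on }\Omega_1\tag{3.7}$$

The vector $Z_n\triangleq\Phi\eta$ is standard normal in $\Re^m$, and Eq. (3.3) gives

$$\Phi J^{-1-\alpha}Q=\sigma_nZ_n+\Phi\big((\sigma(u)-\sigma_n)\eta\big)+\Phi\chi$$

By Cauchy–Schwarz, $|\Phi\chi|^2\le\sum_{n<k\le2n}\chi_k^2$. By Proposition 1 (b), this sum is $O_P(1)$, and it is $\lesssim n^{2H-2}$ when $q=0$. Thus $|\Phi\chi|=o_P(\Lambda_n)$.

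For the middle term, fix $\epsilon>0$. Replace each predictable factor $\sigma(u_k)-\sigma_n$ by zero when its modulus exceeds $\epsilon n^{-\kappa}$. By Eq. (3.4), this changes the vector with probability tending to zero. By orthogonality of martingale differences, the modified vector has mean square at most $\epsilon^2\Lambda_n^2$. So the middle term is also $o_P(\Lambda_n)$, and Eq. (3.7) yields

$$1_{\Omega_1}|\mathbf G_n-\sigma_nZ_n|=o_P(\Lambda_n)\tag{3.8}$$

*Step 4: concentration.* Let $s_n^2$ be the largest eigenvalue of the covariance of $\mathbf G_n$, with unit eigenvector $w_n$. Since $w_n^TZ_n$ is standard normal, Eqs. (3.6) and (3.8) give $1_{\Omega_1}w_n^T\mathbf G_n=o_P(\Lambda_n)$. If $s_n>0$, the bound on a normal density gives

$$P(|w_n^T\mathbf G_n|\le\epsilon\Lambda_n)\le\epsilon\Lambda_n/s_n$$

whatever the mean. Hence $\limsup s_n/\Lambda_n\le\epsilon/P(\Omega_1)$ for every $\epsilon>0$, so $s_n=o(\Lambda_n)$.

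By the Gaussian Poincaré inequality, a 1-Lipschitz function of $\mathbf G_n$ has variance at most $s_n^2$. Therefore $|\mathbf G_n|=E|\mathbf G_n|+o_P(\Lambda_n)$. Also

$$E(|Z_n|-m^{1/2})^2\le m^{-1}E(|Z_n|^2-m)^2=2$$

so $\sigma_n|Z_n|=\sigma_nm^{1/2}+o_P(\Lambda_n)$. Comparing norms in Eq. (3.8) now gives

$$1_{\Omega_1}\,n^\kappa\big|\sigma_n-m^{-1/2}E|\mathbf G_n|\big|\to0\qquad\text{in probability}$$

Thus, for large $n$, the law of $n^\kappa(\sigma_n-|q|)$ gives mass at least $P(\Omega_1)/2$ to an interval whose length tends to zero. This is impossible, because by Eq. (3.4) its distribution function converges uniformly to a continuous one. □

## 4. AN ALMOST SURE INVARIANCE PRINCIPLE FOR $\{N_n,\ n=1,2,3,\ldots\}$

**Proposition 3.** Under (C1)–(C3), some extension carries a continuous process $\tilde X$ with the law of $X^z$ such that $|N_n-\tilde X_n|\ll n^{\theta\vee0}L_n^{3/2}$.

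*Proof.* Put

$$\kappa\triangleq r(1-H)\wedge\frac H{2H+1},\qquad \epsilon\triangleq\frac{1-H}4$$

Then $0<\kappa<\frac12$ and $H-\kappa(2H+1)=\theta\vee0$.

*Step 1: rotation.* Let $T(x)\triangleq\Sigma(x)^{-1/2}(B-C(x))$ when $\Sigma(x)$ is nonsingular, and $T(x)\triangleq T(0)$ otherwise. The rows of $T(x)$ are orthonormal. Hence $\eta_k\triangleq T(u_k)\xi_k$ is standard normal in $\Re^d$ and independent of $\mathscr F_{k-1}$. Define

$$\Theta(x)\triangleq B-C(x)-\Sigma(0)^{1/2}T(x),\qquad D_k\triangleq\Theta(u_k)\xi_k$$

By Proposition 1 (b),

$$N=BR+J^{1+\alpha}\big(\Sigma(0)^{1/2}\eta+D-\beta\big)\tag{4.1}$$

Near the origin, $\Theta(x)=(\Sigma(x)^{1/2}-\Sigma(0)^{1/2})T(x)$. This is $O(|x|^r)$, because the square root is smooth on positive definite matrices.

Let $D^*_k=D_k$ if $|\Theta(u_k)|\le k^{-\kappa}L_k^\epsilon$, and $D^*_k=0$ otherwise. By Proposition 1 (d), almost surely $D_k^*=D_k$ for all large $k$. Given $\mathscr F_{k-1}$, the vector $D^*_k$ is centered Gaussian with covariance at most $k^{-2\kappa}L_k^{2\epsilon}I$.

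*Step 2: replacement of $D$ by a predictable sequence.* Define

$$\ell(n)\triangleq\lceil(n+1)^{1-2\kappa}L_n^{1+3\epsilon}\rceil,\qquad n_0\triangleq0,\qquad n_{i+1}\triangleq n_i+\ell(n_i)$$

and let $I_i\triangleq\{n_i+1,\ldots,n_{i+1}\}$. Since $n_{i+1}/n_i\to1$, the sizes $|I_i|$ and $|I_{i+1}|$ are comparable to $\ell(j)$ for $j\in I_i$. We spread the sum of $D$ over each block evenly across the next block:

$$\bar D_k\triangleq\frac1{|I_{i+1}|}\sum_{j\in I_i}D_j\quad\text{for }k\in I_{i+1},\qquad \bar D_k\triangleq0\quad\text{for }k\in I_0$$

The sequence $\bar D$ is predictable. Its analogue $\bar D^*$, built from $D^*$, satisfies

$$E\sum_k|\bar D_k^*|^2\ll\sum_j\frac{j^{-2\kappa}L_j^{2\epsilon}}{\ell(j)}\ll\sum_j\frac1{jL_j^{1+\epsilon}}<\infty$$

Consequently

$$\sum_k|\bar D_k|^2<\infty\qquad\text{a.s.}\tag{4.2}$$

Next, $(J^{1+\alpha}(D-\bar D))_n=\sum_{j\le n}w_{n,j}D_j$, where for $j\in I_i$

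$$w_{n,j}\triangleq\frac1{|I_{i+1}|}\sum_{k\in I_{i+1}}\big[c_{n-j}(1+\alpha)-c_{n-k}(1+\alpha)\big]$$

Write $\ell=\ell(n)$. In this sum $0<k-j\le c\ell$ for a constant $c$. By Eq. (2.1), each bracket is $\ll\ell^\alpha$ if $n-j\le2c\ell$, and is $\ll\ell(n-j)^{\alpha-1}$ otherwise. Thus $|w_{n,j}|\ll\ell(n-j+\ell)^{\alpha-1}$. Splitting at $j=n/2$, and using $\ell\ll n$ and $\alpha<\frac12$, we get

$$\sum_{j\le n}w_{n,j}^2j^{-2\kappa}\ll\ell^2n^{2\alpha-1-2\kappa}+\ell^{2\alpha+1}n^{-2\kappa}\ll\ell^{2H}n^{-2\kappa}$$

By successive conditioning, each coordinate of $\sum_jw_{n,j}D^*_j$ is sub-Gaussian with variance parameter $\ll\ell^{2H}n^{-2\kappa}L_n^{2\epsilon}$. The finitely many $j$ with $D_j\ne D^*_j$ contribute $o(1)$, since $w_{n,j}\to0$ for fixed $j$. Borel–Cantelli and the inequality $H(1+3\epsilon)+\epsilon<1$ now give

$$|(J^{1+\alpha}(D-\bar D))_n|\ll\ell^Hn^{-\kappa}L_n^{\epsilon+1/2}\ll n^{\theta\vee0}L_n^{3/2}\tag{4.3}$$

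*Step 3: absorption of the predictable sequence.* Put $f_k\triangleq\Sigma(0)^{-1/2}(\bar D_k-\beta_k)$. This sequence is predictable. It is a.s. square summable by Eq. (4.2) and Proposition 1 (b), because $2H-3<-1$.

Take $\tilde\eta$ from Lemma 1 below. The sequence $J^1(\tilde\eta-\eta-f)$ has finite support, so its image under $J^\alpha$ tends to zero. By Eqs. (4.1) and (4.3),

$$|N_n-BR_n-\Sigma(0)^{1/2}(J^{1+\alpha}\tilde\eta)_n|\ll n^{\theta\vee0}L_n^{3/2}\tag{4.4}$$

Using independent Brownian bridges, construct a standard Brownian motion $\tilde W$ in $\Re^d$, independent of $\mathscr F_0$, with $\tilde W_k-\tilde W_{k-1}=\tilde\eta_k$. Define

$$\tilde X_t\triangleq BR_t+\frac{\Sigma(0)^{1/2}}{\Gamma(1+\alpha)}\int_0^t(t-s)^\alpha\,d\tilde W_s$$

Since $\Sigma(0)=BB^T$, this process has the law of $X^z$. The bound on $S-W^H$ in Proposition 1 (a), applied to $\tilde W$, gives

$$|\tilde X_n-BR_n-\Sigma(0)^{1/2}(J^{1+\alpha}\tilde\eta)_n|\ll L_n^{1/2}$$

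Together with Eq. (4.4), this completes the proof. □

The remaining lemma uses the following result of Goldstein [4]; see also Thorisson [16, Chap. 4].

**Theorem 3 (Goldstein).** If the laws of two random sequences in a Polish space agree on the tail $\sigma$-field, then the sequences can be coupled so that almost surely they coincide from some index onward.

**Lemma 1.** Let $\eta_k$ be standard normal in $\Re^d$, $\mathscr F_k$-measurable, and independent of $\mathscr F_{k-1}$. Let $f$ be predictable with $\sum|f_k|^2<\infty$ a.s. Then some extension carries an i.i.d. standard normal sequence $\tilde\eta$, independent of $\mathscr F_0$, such that almost surely

$$\sum_{k\le n}\tilde\eta_k=\sum_{k\le n}(\eta_k+f_k)\qquad\text{for all large }n$$

*Proof.* Write $W^-\triangleq\{W_s,s\le0\}$. Let $\Pi_0$ and $\Pi_1$ be the laws of $(W^-,\eta)$ and $(W^-,\eta+f)$.

The sequence $f^M_k\triangleq f_k1\{\sum_{j\le k}|f_j|^2\le M\}$ is predictable. The variable

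$$\exp\Big(-\sum_k\eta_k^Tf^M_k-\frac12\sum_k|f^M_k|^2\Big)$$

is the strictly positive limit of an $L^2$-bounded martingale starting at one. Under the equivalent measure with this density, $(W^-,\eta+f^M)$ has law $\Pi_0$. Since $P(f^M=f)\to1$ as $M\to\infty$, the law $\Pi_1$ is absolutely continuous with respect to $\Pi_0$.

For a point $(w,y)$, consider the sequence $\{(w,y_1+\cdots+y_n),\ n\ge1\}$ and any event in its tail $\sigma$-field. For fixed $w$, this event is invariant under finite permutations of the $y_k$. By the Hewitt–Savage zero–one law and Fubini's theorem, it differs by a $\Pi_0$-null set from an event depending only on $w$. That set is also $\Pi_1$-null, and the two laws have the same first marginal. Hence they give the tail event the same probability.

Apply Theorem 3 to the two resulting sequences. Their first coordinates are constant in $n$, so these coincide under the coupling. Realizing the coupling on an extension, as in Remark 1, gives $\tilde\eta$. □

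## 5. BOUNDS FOR $\{u_k,\ k=1,2,3,\ldots\}$

We prove Proposition 1 after two preparatory lemmas.

**Lemma 2.** For every $\epsilon>0$, one has $|W^H_t|\ll(t+1)^HL_t^\epsilon$. Moreover,

$$|W^H_t-W^H_s|\lesssim(1+t-s)^H\quad(0\le s\le t\le n),\qquad |S_n-W^H_n|\ll L_n^{1/2},\qquad E|\psi_n|^2\ll n^{-1}$$

In particular, $|S_k-S_j|\lesssim(k-j)^H$ for $0\le j<k\le n$, and $|\psi_n|\lesssim n^{-1/2}$.

*Proof.* By Fernique's theorem, $\sup_{0\le t\le1}|W^H_t|$ has Gaussian tails. The first bound follows from self-similarity and Borel–Cantelli along powers of two. The second follows from stationarity of increments and a union bound over integer pairs and unit intervals. By Eqs. (2.1) and (2.2), the Gaussian vector $S_n-W^H_n$ has mean square $\ll\sum_j(j+1)^{2\alpha-2}<\infty$. This gives the third bound.

Differentiating under the Wiener integral in Eq. (2.2) shows that the $L^2$ norms of $R'_t$ and $R''_t$ are constant multiples of $t^{H-1}$ and $t^{H-2}$. Thus $\Delta_k\triangleq R_k-R_{k-1}$ satisfies $\|\Delta_k\|_2\ll k^{H-1}$ and $\|\Delta_{k+1}-\Delta_k\|_2\ll k^{H-2}$. Now

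$$\psi_n=c_{n-1}(1-\alpha)\Delta_n+\sum_{k<n}c_{n-k}(-\alpha)(\Delta_k-\Delta_n)$$

Splitting the sum at $k=n/2$ gives

$$\|\psi_n\|_2\ll n^{H-1-\alpha}+n^{-1-\alpha}n^H+n^{H-2}\sum_{j\le n}j^{-\alpha}\ll n^{-1/2}$$

The almost sure bound on $\psi_n$ follows because $\psi_n$ is Gaussian. □

The next lemma is deterministic. It uses a change of variables customary in averaging; see Kushner and Yin [11].

**Lemma 3.** Suppose $x_{k+1}=x_k+k^{-1}(f_k-M_kx_k)$, where

$$\sum_{k\le n}|M_k|\lesssim n,\qquad\Big|\sum_{k\le n}(M_k-A_*)\Big|\lesssim n^H,\qquad\Big|\sum_{k\le n}f_k\Big|\lesssim n^\nu$$

Then $|nx_{n+1}|\lesssim n^{\nu\vee(1-\lambda_{\min})}$.

*Proof.* Put $T_k\triangleq\sum_{j\le k}(M_j-A_*)$ and $\Psi_k\triangleq I+T_{k-1}/k$, so that $\Psi_k\to I$. Expansion gives

$$\Psi_{k+1}\Big(I-\frac{M_k}k\Big)-\Big(I-\frac{A_*}k\Big)\Psi_k=\frac{A_*T_{k-1}}{k^2}-\frac{T_k(I+M_k)}{k(k+1)}$$

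The norms of the right-hand side over $n\le k<2n$ sum to $\lesssim n^{H-1}$, so they are summable over all $k$. Also $|I-A_*/k|=1-\lambda_{\min}/k$ for large $k$. Hence

$$\Big|\Big(I-\frac{M_n}n\Big)\cdots\Big(I-\frac{M_j}j\Big)\Big|\ll\Big(\frac jn\Big)^{\lambda_{\min}}\qquad\text{for}\quad1\le j\le n$$

Let $F_k\triangleq\sum_{j\le k}f_j$ and $y_{k+1}\triangleq x_{k+1}-F_k/k$. For $k\ge2$,

$$y_{k+1}=\Big(I-\frac{M_k}k\Big)y_k+\frac{(I-M_k)F_{k-1}}{k(k-1)}$$

Therefore

$$|y_{n+1}|\lesssim n^{-\lambda_{\min}}\Big[1+\sum_{k\le n}k^{\lambda_{\min}+\nu-2}(1+|M_k|)\Big]$$

Summing over dyadic blocks gives $|y_{n+1}|\lesssim n^{-\lambda_{\min}}+n^{\nu-1}$, as required. □

*Proof of Proposition 1.* (a) The first bound is in Lemma 2. With $\hat A_k\triangleq A_*+\sum_iC_ig_k^{(i)}$, Eq. (3.1) reads

$$u_{k+1}=u_k+k^{-1}(Bg_k-\hat A_ku_k)$$

Lemma 2 gives $|g_n|\lesssim1$ and $|S_n|\lesssim n^H$. By Lemma 3 and (C2),

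$$|u_n|\lesssim n^{H-1},\qquad|u_{n+1}-u_n|\lesssim n^{-1}\tag{5.1}$$

The difference $x_k\triangleq h_k-h_*-u_k$ obeys the recursion of Lemma 3 with

$$M_k=A_k,\qquad f_k=z_k-Bg_k-(A_k-\hat A_k)u_k$$

By (C1) and Lemma 2, the partial sums of $z-Bg$ and of $A-\hat A$ are $\lesssim n^a$. Summation by parts and Eq. (5.1) give the same bound for the partial sums of $f$. Positive semi-definiteness gives $\sum_{k\le n}|A_k|\le\operatorname{tr}\sum_{k\le n}A_k\ll n$. Lemma 3 now yields $|V_n-U_n|\lesssim n^\rho$.

On $n/2\le i\le n$, both the size and the total variation of $(B-C(u_i))/i$ are $\lesssim n^{-1}$. Summing Eq. (3.1) by parts, we get for $n/2\le j<k\le n$

$$|u_k-u_j|\lesssim\frac{(k-j)^H}n+(k-j)n^{H-2}\ll\frac{(k-j)^H}n\tag{5.2}$$

Define $\Xi(j,k)\triangleq\sum_{j<i\le k}C(u_i-u_k)g_i$. Then $\Xi(k-1,k)=0$ and, for $j<l<k$,

$$\Xi(j,k)=\Xi(j,l)+\Xi(l,k)+C(u_l-u_k)(S_l-S_j)$$

For $n/2\le j<k\le n$, the last term is $\lesssim(k-j)^{2H}/n$ by Eq. (5.2) and Lemma 2. Bisect the interval repeatedly. At depth $i$, at most $2^i$ intervals remain to be split, each of length at most $2^{1-i}(k-j)$. Since $\sum_i2^{i(1-2H)}<\infty$,

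$$|\Xi(j,k)|\lesssim\frac{(k-j)^{2H}}n\qquad\text{for}\quad n/2\le j<k\le n\tag{5.3}$$

Adding $C(u_k)(S_k-S_j)$ shows that $|\sum_{j<i\le k}C(u_i)g_i|\lesssim n^{2H-1}$ in the same range. Summation over dyadic blocks then gives

$$|N_n-BS_n|=\Big|\sum_{i\le n}C(u_i)g_i\Big|\lesssim n^{2H-1}\tag{5.4}$$

(b) The assertions about $\psi$ and $J^{-\alpha}g$ follow from Lemma 2 and the definitions. The remaining identity holds with the predictable sequence

$$\beta_n\triangleq C(u_n)\psi_n+\sum_{k<n}c_{n-k}(-\alpha)C(u_k-u_n)g_k$$

Its first term is $\lesssim n^{H-3/2}$. Since $C(u_k-u_n)g_k=\Xi(k-1,n)-\Xi(k,n)$, summation by parts turns its second term into

$$c_{n-1}(-\alpha)\Xi(0,n)-\sum_{k=1}^{n-2}c_{n-k}(-1-\alpha)\Xi(k,n)\tag{5.5}$$

We have $|\Xi(k,n)|\lesssim(n-k)^{2H}/n$ for all $0\le k<n$. This is Eq. (5.3) when $k\ge n/2$, and it follows from Eqs. (5.1) and (5.4) otherwise. Because $2H-2-\alpha=H-\frac32>-1$, the expression (5.5) is

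$$\lesssim n^{H-3/2}+n^{-1}\sum_{j\le n}j^{H-3/2}\ll n^{H-3/2}$$

(c) Extend $U$ by $U_t\triangleq U_{\lfloor t\rfloor}$, with $U_0=0$. Then $U=\mathscr Y(x)$, where

$$x_t\triangleq U_t-\int_0^t\frac{I-A_*}{s+1}U_s\,ds$$

For $k-1\le s<k$ we have $U_s/(s+1)=u_k(1+O(1/k))$. Since $u$ is bounded and $\sum|u_k|/k<\infty$, Eq. (3.2) shows that $x_t-N_{\lfloor t\rfloor}$ is bounded.

By Eq. (2.5), $\mathscr Y$ preserves the bound $O((t+1)^\nu L_t^\mu)$ when $\nu>1-\lambda_{\min}$. By Eq. (2.4), its inverse preserves this bound when $\nu>0$. Lemma 2 and Eqs. (2.4) and (2.5) show that the oscillations of $X$ and $\mathscr Y(X)$ on $[n,n+1]$ are $\lesssim1$. The equivalence now follows from $U-\mathscr Y(X)=\mathscr Y(x-X)$.

(d) By (a) and Lemma 2, $|N_n|\ll n^HL_n^\epsilon$. The representation $U=\mathscr Y(x)$ then gives the bound on $u_n$.

By (a) and (c), $U_n-\mathscr Y(X^z)_n=o(n^H)$ a.s. By self-similarity, $\{n^{-H}\mathscr Y(X^z)_{nt},\ 1\le t\le2\}$ has the law of

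$$X^z_t+(I-A_*)(t+n^{-1})^{I-A_*}\int_0^t(s+n^{-1})^{A_*-2I}X^z_s\,ds$$

The integrand is bounded by a constant times $(1+s^{\lambda_{\min}-2})|X^z_s|$. By (C2), the integral of this function over $[0,2]$ has finite expectation. By dominated convergence, the displayed process converges almost surely, uniformly on $[1,2]$, to a continuous Gaussian process. This proves the oscillation bound, and also the convergence in law, with

$$\Upsilon\triangleq X^z_1+(I-A_*)\int_0^1s^{A_*-2I}X^z_s\,ds$$

Finally, $p^T\Upsilon$ is a Wiener integral against $W$. As $s\uparrow1$, its kernel is

$$\frac{(1-s)^\alpha}{\Gamma(1+\alpha)}\,p^TB+O((1-s)^{\alpha+1})$$

Hence its variance is positive when $B^Tp\ne0$. □

## 6. FURTHER EXAMPLES

The first example compares the exponents. The second shows that nonsingularity cannot be dropped from Theorem 1 (ii).

**Example 2.** Let $d=1$ and assume (C3). Then $r=1$ exactly when $X^z_1$ and $X^A_1$ are correlated. The centered partial sums of $b_k$ follow $X^b\triangleq X^z+X^Ah_*$. For a given law of $(X^A,X^b)$, the case $r=2$ therefore occurs only at

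$$h_*=\operatorname{cov}(X^A_1,X^b_1)/\operatorname{var}(X^A_1)$$

Take the data of Example 1 with $A_*=1$ and $H=0.85$. The process $\mathscr Y(X^z)$ approximates $V$ with exact exponent $0.7$. The best Gaussian approximation has exponent $0.445$ in the correlated case and $0.04$ in the uncorrelated case.

**Example 3.** Take the data of Example 1 with $d=2$, $e=1$, and

$$A_*=I,\qquad B=\begin{bmatrix}1\\0\end{bmatrix},\qquad C_1=\begin{bmatrix}0&1\\1&0\end{bmatrix}$$

Here $BB^T$ is singular, and $\rho$ may be taken arbitrarily small. For $p=(0,1)^T$ we have $q=B^Tp=0$ and $K\Upsilon=\Upsilon^{(1)}$, which has positive variance.

The argument for Theorem 1 (i), with Case 3 of Proposition 2, shows that no Gaussian sequence approximates $V$ with an exponent below $2H-1$. By Theorem 2, every larger exponent is attained. For these stationary data, an invariance principle with error $n^{1/2-\delta}$ thus holds, under some coupling and for some $\delta>0$, if and only if $H<\frac34$.
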